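\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VaR}{\mathrm{VaR}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Difference-Convexity of Value-at-Risk and\\
Chance Constraints with a Random Technology Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The value-at-risk (VaR) of a convex loss is a difference-of-convex (dc) function of the
decision when there are finitely many scenarios. For continuous distributions this can fail
everywhere, even for two assets with a bounded density. We prove that it holds for every convex
function of $Tx+h$ and every log-concave law of the pair $(T,h)$, except at decisions where the loss
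has an atom at its VaR. The result extends to Borell's heavy-tailed $s$-concave laws with finite
variance. For Lipschitz losses the concave part is a quadratic whose coefficient does not depend on
the number of decisions, constraints, or random variables. In the log-concave case we also show that
the probability of a convex constraint on $Tx+h$ is log-concave up to a quadratic proportional to the
fluctuation of $T$. This extends Pr\'ekopa's theorem from random right-hand sides to random
technology matrices, with an error of optimal order. As a special case, the VaR of a portfolio with
log-concave returns becomes convex on adding a multiple of the standard deviation that depends only
on the confidence level.
\end{abstract}

\section{Introduction}

The convexity theory of chance constraints rests on Pr\'ekopa's theorem \cite{Prekopa}. If $K$ is a
convex set, $T$ is a deterministic matrix, and $h$ is a log-concave random vector, then
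$p(x)=\IP(Tx+h\in K)$ is log-concave. Consequently the value-at-risk (VaR) of a convex function of
$Tx+h$ is convex in $x$. Both conclusions fail when the technology matrix $T$ is random, as it is in
portfolio selection and in two-stage programs with uncertain yields. Convexity survives for a single
linear inequality with Gaussian or symmetric log-concave coefficients \cite{Kataoka,LLS}. It also
survives above a probability threshold for certain Gaussian, elliptical, and copula models
\cite{HS,vAM,LvAMR,ZL}. For Gaussian data there are, in addition, Lipschitz estimates and formulas for
generalized gradients \cite{vAH,HHP}.

Difference-of-convex (dc) programming offers another approach. Wozabal \cite{Wozabal} decomposed the
VaR of a portfolio under a finitely supported law. Nouiehed, Pang, and Razaviyayn \cite{NPR} then
proved the dc property for a large family of risk functions composed with dc losses, with recourse
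functions as the leading application. Their result on conditional value-at-risk allows any
distribution. Their result on VaR, and hence on the deviation measures built from it, needs finitely
many scenarios, as does the recent work \cite{Nguyen}. For continuous laws the usual course is to
replace the probability function by a dc or smooth approximation \cite{HYZ,CLP,vAPSV}.

This paper asks whether the exact VaR and probability functions are dc when $T$ is random and
continuously distributed. Some hypothesis on the law is needed, because every Lipschitz function on
an interval is the VaR of a two-asset portfolio (Proposition~\ref{pr:universal}). We show that
Pr\'ekopa's own hypothesis suffices. Let $(T,h)$ be jointly log-concave. We assume neither symmetry,
nor independence, nor the existence of a density. Suppose that $Tx+h$ lies at depth $r$ inside $K$
with probability at least $\beta$, for all $x$ in a convex region. Then on that region
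\begin{equation}\label{eq:intro}
\log p(x)-C(\beta)\,\frac{L\,L_0}{r^2}\,|x|^2\quad\mbox{is concave.}
\end{equation}
Here $L$ and $L_0$ are the root-mean-square sizes of $T$ and $T-\E T$, and $C(\beta)$ depends only on
$\beta$. Pr\'ekopa's theorem is the case $L_0=0$, and the order $LL_0/r^2$ cannot be improved.
Likewise, the VaR of a Lipschitz convex function of $Tx+h$ becomes convex on adding a quadratic whose
coefficient is free of all dimensions and depends only polylogarithmically on the risk level. We
obtain dc decompositions for heavy-tailed laws and non-Lipschitz losses as well. We know of no earlier
second-order estimate for these functions that covers all log-concave laws of $(T,h)$.

The proofs use the localization method of Lov\'asz and Simonovits \cite{LS}, in the form given by
Fradelizi and Gu\'edon \cite{FG04,FG06}. This method has long been used to study the distribution of
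a single convex function; see for instance \cite{Guedon}. Our task is to express curvature in $x$
through inequalities to which it applies, and to prove these in low dimension. For (\ref{eq:intro})
we also use the variance approach to Pr\'ekopa's theorem due to Brascamp and Lieb \cite{BL}, together
with the $L^2$ technique of \cite{CFM}.

\subsection{Significance of a quadratic concave part}

A main reason given in \cite{NPR} for seeking dc decompositions is the computation of directional
stationary points. A quadratic concave part has the following standard consequences. Suppose that
$V+\rho|\cdot|^2$ is convex near a compact convex set $\mathcal X$, with $\rho>0$. Then $V$ is Clarke
regular, so critical points of this decomposition, Clarke stationary points, and directional
stationary points coincide. Each such point $x^*$ satisfies $V(x^*)\le V(x)+\rho|x-x^*|^2$ on all of
$\mathcal X$. The dc algorithm with concave part $-2\rho|x|^2$ solves the strongly convex programs
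\[
x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\ V(x)+2\rho\,|x-x^k|^2 .
\]
Each step lowers $V$ by at least $2\rho|x^{k+1}-x^k|^2$, and the derivative of $V$ at $x^{k+1}$ in any
feasible unit direction is at least $-4\rho|x^{k+1}-x^k|$. Directional stationarity within
$\varepsilon$ is therefore reached in at most $1+8\rho\,(V(x^0)-\min_{\mathcal X}V)/\varepsilon^2$
steps. Our results make these statements available for the true VaR under a continuous law. Evaluating
that VaR still requires integration or sampling, a cost we do not analyze.

\subsection{Organization of the paper}

Section~\ref{sec:setting} describes the functions and distributions under study.
Section~\ref{sec:dc} proves the dc property. Section~\ref{sec:prekopa} proves (\ref{eq:intro}) and its
counterpart for VaR. Section~\ref{sec:limits} gives examples concerning the hypotheses and the order
of the bounds.

\section{Quantile and Probability Functions}\label{sec:setting}

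Let $(T,h)$ be a random element of $\R^{m\times n}\times\R^m$, let $v:\R^m\to\R$ be convex, and fix
$\alpha\in(0,1)$. We write
\[
Z(x)\triangleq v(Tx+h),\qquad F_x(t)\triangleq\IP(Z(x)\le t),\qquad p(x)\triangleq F_x(0),
\]
\[
V(x)\triangleq\VaR_\alpha(Z(x))=\min\{t\mid F_x(t)\ge\alpha\}.
\]
The Euclidean norm is $|\cdot|$. The space $\R^m$ carries an arbitrary norm $\|\cdot\|$, to which
Lipschitz conditions on $v$ refer. Put
\[
L^2\triangleq\sup_{|d|=1}\E\|Td\|^2,\qquad L_0^2\triangleq\sup_{|d|=1}\E\|(T-\E T)d\|^2 ,
\]
and assume throughout that $L<\infty$. We abbreviate $\E[W\mathbf 1_A]$ to $\E[W;A]$.

\subsection{Joint constraints and recourse functions}

The model includes the following cases.

\medskip\noindent$\bullet$ \emph{Joint linear chance constraints.} Take $v(y)=\max_i y_i$ and the
maximum norm. More generally, the signed distance to a proper closed convex subset $K$ of $\R^m$ with
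nonempty interior is convex and $1$-Lipschitz. It is nonpositive exactly on $K$ and negative exactly
on its interior. Thus conic and semidefinite chance constraints are included.

\medskip\noindent$\bullet$ \emph{Recourse functions.} Let
$\psi(x)=\min\{c^\top z+\frac12z^\top Qz\mid Dz\ge Tx+h\}$, where $(c,Q,D)$ is deterministic, $Q$ is
positive semidefinite, and the minimum is finite for every right-hand side. Then $\psi(x)=v(Tx+h)$
with $v$ convex, and $v$ is Lipschitz if $Q=0$. If $Q$ is positive definite, $c$ may also depend
affinely on $x$. Completing the square as in \cite[Section~4]{NPR} then writes $\psi$ as a loss of our
form minus a deterministic convex quadratic, which passes through the VaR.

\medskip\noindent$\bullet$ \emph{Portfolio losses.} Take $m=1$, $v(y)=y$, and $h=0$.

\subsection{Log-concave and $s$-concave laws}

Fix $s\in(-\infty,0]$. Let $\varphi(a)=\log a$ if $s=0$ and $\varphi(a)=a^s/s$ otherwise, with
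$\varphi(0)=-\infty$. Following Borell \cite{Borell74,Borell75}, a probability measure $\mu$ is
\emph{$s$-concave} if
\[
\varphi\bigl(\mu((1-\theta)A+\theta B)\bigr)\ge(1-\theta)\varphi(\mu(A))+\theta\varphi(\mu(B))
\]
for all compact $A,B$ and $0<\theta<1$. The case $s=0$ is log-concavity. The Student law with $\nu$
degrees of freedom is $(-1/\nu)$-concave in every dimension.

The class is closed under affine images and under conditioning on closed convex sets. The
distribution function $F$ of a convex function of an $s$-concave vector has $\varphi\circ F$ concave.
An $s$-concave law on a line is a point mass or has a density that is positive inside its support. We
use the following additional facts about log-concave vectors $\xi$ in $\R^k$.

\begin{description}
\item[(F1)] For every seminorm, $\IP\bigl(\|\xi\|>t\,(\E\|\xi\|^2)^{1/2}\bigr)\le2e^{-ct}$ with an
absolute constant $c>0$ \cite{Borell74}.
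\item[(F2)] If $\xi$ is isotropic (mean zero and identity covariance), its density is bounded by a
number depending only on $k$. For $k=1$ the bound is $1$ \cite{LV}.
\item[(F3)] $\operatorname{Var}u(\xi)\le c'\,\E|\xi|^2\;\E|\nabla u(\xi)|^2$ for smooth $u$, with an
absolute constant $c'$ \cite{KLS}.
\end{description}

\noindent\emph{Unless stated otherwise, $C$ denotes a positive constant depending only on $s$ and on a
parameter $\beta\in(0,1)$. Its value may change from line to line.} We often use the fact that on any
interval $[a,1]$ with $a>0$, the function $\varphi$ is smooth and increasing, and its derivative is
bounded away from zero.

\begin{lemma}[Localization \cite{FG04,FG06}]\label{lm:loc}
Let $f_0,f_1,\dots,f_j$ be bounded upper semicontinuous functions on a compact convex subset of a
Euclidean space. Consider the $s$-concave probability measures $\mu$ on this set with
$\int f_i\,d\mu\ge0$ for $1\le i\le j$. If there are any, then $\int f_0\,d\mu$ is maximized among
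them by a measure whose support has affine dimension at most $j$.
\end{lemma}

The scale of the loss near its quantile is described by numbers $0<r\le R$ such that
\begin{equation}\label{eq:scale}
F_x(V(x)-r)\ge\beta,\qquad F_x(V(x)+R)\ge\frac{1+\alpha}{2}.
\end{equation}
Thus $r$ is a lower bound for $\VaR_\alpha-\VaR_\beta$, and $R$ is an upper bound for
$\VaR_{(1+\alpha)/2}-\VaR_\alpha$. We set
\[
\eta\triangleq(1-\alpha)\,r/R\ \in(0,1).
\]

\begin{lemma}\label{lm:invert}
Let $(T,h)$ be $s$-concave. Then $V$ is continuous. If (\ref{eq:scale}) holds at $x$, and if
$t\ge V(x)-r$ and $\varepsilon\ge0$ satisfy $F_x(t)\ge\alpha-\varepsilon$, then
$V(x)\le t+C\varepsilon r/\eta$.
\end{lemma}

\begin{proof}
The function $\varphi\circ F_x$ is concave and increases to $\varphi(1)$. Hence $F_x$ is strictly
increasing where its value lies in $(0,1)$, and the $\alpha$-quantile is unique. Since the law of
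$Z(x)$ is weakly continuous in $x$, the function $V$ is continuous.

For the second claim we may assume $t<V(x)$. The concave function $\varphi\circ F_x$ is finite on
$[V(x)-r,\infty)$, so it is continuous at $V(x)$ and $F_x(V(x))=\alpha$. Comparing slopes gives
\[
\frac{\varphi(\alpha)-\varphi(F_x(t))}{V(x)-t}\ \ge\
\frac{\varphi((1+\alpha)/2)-\varphi(\alpha)}{R}.
\]
All arguments of $\varphi$ lie in $[\beta,1]$. Therefore $V(x)-t\le C\varepsilon R/(1-\alpha)$.
\end{proof}

\section{Proof of Difference-Convexity}\label{sec:dc}

\subsection{A three-point inequality}

We compare a constraint on $X$ with the same constraint on $X+Y$ and on $X-Y$. Moderate values of $Y$
are paid for by relaxing the constraint, and only the tail of $Y$ is paid for in probability. This
separation keeps the bound for VaR under control as $\alpha$ approaches one.

\begin{proposition}\label{pr:three}
Let $(X,Y)$ be $s$-concave in $\R^m\times\R^m$, and let $v$ be convex and $1$-Lipschitz. Suppose that
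$r,\lambda>0$ satisfy
\[
\IP\bigl(v(X)\le-r,\ \|Y\|\le\lambda\bigr)\ge\beta .
\]
Put $p_\pm=\IP(v(X\pm Y)\le0)$, $\pi_1=p_+$, and $\pi_2=(p_++p_-)/2$. Then, for $k=1,2$,
\begin{equation}\label{eq:three}
\pi_k\ \le\ \IP\left(v(X)<C\,\frac{\lambda^k}{r^{k-1}}\right)
+\frac{C}{r^k}\,\E\bigl[\|Y\|^k;\ \|Y\|>\lambda\bigr].
\end{equation}
\end{proposition}

\begin{proof}
Dividing $v$ and the norm by $r$, we may take $r=1$. Write $E_k=\E[\|Y\|^k;\|Y\|>\lambda]$. Let
$y_0\in(0,1/12]$ be a constant, depending only on $(s,\beta)$, to be fixed in Step~3. We always have
$p_\pm\le\IP(v(X)\le\lambda)+\lambda^{-k}E_k$, which proves the claim if $\lambda>y_0/4$. So assume
$\lambda\le y_0/4$.

\smallskip\noindent\emph{Step 1: reduction to a segment.}
By conditioning on large balls, it suffices to treat compactly supported laws, with $\beta/2$ in
place of $\beta$. The hypothesis is one integral constraint with an upper semicontinuous integrand.
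The left side of (\ref{eq:three}) minus the right side is also the integral of an upper semicontinuous
function. By Lemma~\ref{lm:loc} we may assume that the support is a point or a segment. For a point,
$v(X)\le-1$ and the right side is at least one.

Parametrize the segment by $u$ in a compact interval $I$, so that $X(u)$ and $Y(u)$ are affine. The
distribution function $G$ of $u$ is continuous and strictly increasing on $I$, and
$H=\varphi\circ G$ is concave. The functions $w=v(X)$ and $w_\pm=v(X\pm Y)$ are convex on $I$. The set
$\{w\le-1,\|Y\|\le\lambda\}$ is an interval of mass at least $\beta/2$. Place the origin at the point
that halves this mass. Then
\[
w(0)\le-1,\qquad\|Y(0)\|\le\lambda,\qquad\beta/4\le G(0)\le1-\beta/4 .
\]
The sets $\{w_\pm\le0\}$ and $\{w<C\lambda^k\}$ are intervals around $0$. We compare their masses to
the right of $0$. The left side follows by reflection, and adding the two estimates gives
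(\ref{eq:three}).

Let $b_\pm$ and $\hat b$ be the right endpoints of these intervals in $I$. Our estimate for $k=1$
will bound the larger of the two masses, so we may change the sign of $Y$ and rescale $u$ to have
$0<b_-\le b_+=1$. Put $b_1=1$, and define $b_2\in[b_-,1]$ by $2G(b_2)=G(b_-)+G(1)$. It remains to prove
\begin{equation}\label{eq:goal}
G(b_k)\le G(\hat b)+CE_k .
\end{equation}
Let $y=\max\{\lambda,\|Y(1)\|\}$. On $[0,1]$ we have
\begin{equation}\label{eq:basic}
\|Y(u)\|\le y,\qquad\|Y'\|\le2y,\qquad w_+(u)\le-\tfrac23(1-u).
\end{equation}
The last bound follows from convexity, $w_+(0)\le-1+\lambda$, and $w_+(1)\le0$. Moreover, if
$y\ge4\lambda$, then
\begin{equation}\label{eq:large}
\|Y(u)\|\ge uy-(1-u)\lambda\ge3y/8>\lambda\qquad\mbox{for }\tfrac12\le u\le1 .
\end{equation}

\smallskip\noindent\emph{Step 2: the case $y\ge y_0$.}
Every $u\in(\hat b,1]$ has $w(u)\ge0$. If $u<1/2$, then $\|Y(u)\|\ge w(u)-w_+(u)\ge1/3$ by
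(\ref{eq:basic}). If $u\ge1/2$, then (\ref{eq:large}) applies. In both cases
$\|Y(u)\|\ge3y_0/8>\lambda$. Hence $G(1)-G(\hat b)\le(8/(3y_0))^kE_k$, which gives (\ref{eq:goal}).

\smallskip\noindent\emph{Step 3: the constraint violation at $b_k$ when $y<y_0$.}
Since $w_-\le w_++2y$ on $[0,1]$, (\ref{eq:basic}) gives $b_-\ge1-3y\ge3/4$. We claim that
\begin{equation}\label{eq:violation}
w(b_k)\le C_1y^k,
\end{equation}
where $C_1=C_1(s,\beta)$ does not depend on $y_0$. For $k=1$ we have $w(1)\le w_+(1)+y\le y$. For
$k=2$, let $\bar b=(b_-+1)/2$. The identity
\[
X(\bar b)=\tfrac12\bigl[(X+Y)(1)+(X-Y)(b_-)\bigr]-\tfrac12(1-b_-)Y'
\]
and (\ref{eq:basic}) give $w(\bar b)\le3y^2$. By concavity,
$H(1)-H(b_-)\le3y\,(H(1)-H(0))$, so $G(1)-G(b_-)\le Cy$. If $b_2\le\bar b$, then
$w(b_2)\le\max\{w(0),w(\bar b)\}\le3y^2$. Otherwise write $b_2=b_-+\theta(1-b_-)$ with $\theta>1/2$.
Concavity of $H$, the definition of $b_2$, and smoothness of $\varphi$ yield
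\[
\theta\le\frac{\varphi(G(b_2))-\varphi(G(b_-))}{\varphi(G(1))-\varphi(G(b_-))}
\le\frac12+C\,\bigl(G(1)-G(b_-)\bigr)\le\frac12+Cy .
\]
Thus $b_2$ is a convex combination of $\bar b$ and $1$, with weight $2\theta-1\le Cy$ on $1$. It
follows that $w(b_2)\le3y^2+Cy\cdot y$, proving (\ref{eq:violation}). Now fix $y_0$ so that
$C_1y_0\le1/4$.

\smallskip\noindent\emph{Step 4: conclusion when $y<y_0$.}
If $y<4\lambda$, then $w(b_k)<16C_1\lambda^k$. Taking the constant in (\ref{eq:three}) to be at least
$16C_1$, we get $b_k\le\hat b$.

If $y\ge4\lambda$, put $\delta=C_1y^k\le1/4$ and $b=(1-\delta)b_k>1/2$. Convexity gives
$w(b)\le(1-\delta)\delta-\delta\le0$, so $b\le\hat b$. By concavity of $H$,
\[
H(b_k)-H(b)\le\frac{b_k-b}{b_k-\frac12}\,\bigl(H(b_k)-H(\tfrac12)\bigr)
\le4\delta\,\bigl(H(1)-H(\tfrac12)\bigr).
\]
Therefore $G(b_k)-G(\hat b)\le Cy^k\,(G(1)-G(\frac12))$, which is at most $CE_k$ by (\ref{eq:large}).
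\end{proof}

\subsection{Chance constraints and VaR}

\begin{corollary}\label{co:chance}
Let $(T,h)$ be $s$-concave, and let $v$ be convex and $1$-Lipschitz. If $F_x(-r)\ge\beta$ for all $x$
in an open convex set $U$, where $r>0$, then $p(x)-CL^2r^{-2}|x|^2$ is concave on $U$.
\end{corollary}

\begin{proof}
We may assume $L>0$. Let $X=Tx+h$, $Y=Td$, and $\lambda=\sqrt{2/\beta}\,L|d|$. By Chebyshev's
inequality, Proposition~\ref{pr:three} applies with $\beta/2$. Comparing the slopes of
$\varphi\circ F_x$ on $[-r,0]$ and $[0,t]$ gives $F_x(t)\le F_x(0)+Ct/r$ for $t\ge0$. Hence
\[
\tfrac12\,[\,p(x+d)+p(x-d)\,]\le p(x)+CL^2|d|^2/r^2 .
\]
A locally bounded midpoint concave function is concave.
\end{proof}

We can now prove the main results on VaR.

\begin{theorem}\label{th:var}
Let $(T,h)$ be $s$-concave, and let $v$ be convex and $1$-Lipschitz. Suppose that (\ref{eq:scale})
holds on an open convex set $U$, and let $\Lambda>0$ satisfy
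\begin{equation}\label{eq:Lambda}
\E\bigl[\|Td\|^2;\ \|Td\|>\Lambda\bigr]\le\eta\Lambda^2\qquad\mbox{whenever }|d|=1 .
\end{equation}
Then $V$ is $C\Lambda$-Lipschitz on $U$, and
\[
V(x)=\underbrace{V(x)+\frac{C\Lambda^2}{r}\,|x|^2}_{\mbox{\rm convex on }U}\ -\
\frac{C\Lambda^2}{r}\,|x|^2 .
\]
\end{theorem}

\begin{proof}
Let $M=\sqrt{2/\beta}$ and $A_d=\{\|Td\|>M\Lambda|d|\}$. From (\ref{eq:Lambda}),
\[
\IP(A_d)\le\beta/2,\qquad\E\bigl[\|Td\|^k;A_d\bigr]\le\eta\,(\Lambda|d|)^k\quad(k=1,2).
\]
Take $x\in U$ and $d\ne0$ so small that $x\pm d\in U$ and $|V(x\pm d)-V(x)|\le r/2$. By continuity,
the required smallness is locally uniform in $x$.

First put $t=V(x+d)$. Apply Proposition~\ref{pr:three} with $k=1$ to the function $v-t$, with
$X=Tx+h$, $Y=Td$, $\lambda=M\Lambda|d|$, and $(r/2,\beta/2)$ in place of $(r,\beta)$. This gives
\[
\alpha\le F_x(t+C\Lambda|d|)+C\eta\Lambda|d|/r .
\]
By Lemma~\ref{lm:invert}, $V(x)\le V(x+d)+C\Lambda|d|$. Summing along segments proves the Lipschitz
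bound.

Next write $V(x\pm d)=t\pm e$, so that $|e|\le C\Lambda|d|$. Equip $\R^m\times\R$ with the norm
$\|y\|+|\tau|$. Apply Proposition~\ref{pr:three} with $k=2$ to the function
$(y,\tau)\mapsto v(y)-\tau$, with
\[
X=(Tx+h,\,t),\qquad Y=(Td,\,e),\qquad\lambda=M\Lambda|d|+|e|,
\]
and again with $(r/2,\beta/2)$. Both $p_+$ and $p_-$ are at least $\alpha$. The event
$\{\|Y\|>\lambda\}$ is $A_d$, and on it $\|Y\|\le C\|Td\|$. Hence
\[
\alpha\le F_x\bigl(t+C\Lambda^2|d|^2/r\bigr)+C\eta\Lambda^2|d|^2/r^2 .
\]
Lemma~\ref{lm:invert} now yields $V(x)\le\frac12[V(x+d)+V(x-d)]+C\Lambda^2|d|^2/r$. Thus
$V+C\Lambda^2r^{-1}|\cdot|^2$ is continuous and locally midpoint convex, and so it is convex.
\end{proof}

\noindent{\bf Remark.} Condition (\ref{eq:Lambda}) always holds with $\Lambda=L/\sqrt\eta$. If $T$ is
bounded, one can take $\Lambda$ to be a bound for its operator norm. The coefficient $C\Lambda^2/r$
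then involves neither $\alpha$ nor $R$. If $T$ is log-concave, integrating (F1) shows that
$\Lambda=CL\log(2/\eta)$ is admissible, and the coefficient is
\begin{equation}\label{eq:logmod}
C\,\frac{L^2}{r}\,\log^2\frac{2R}{(1-\alpha)\,r}.
\end{equation}
For $m$ joint linear constraints with rows $T_i$, (F1) and a union bound also give
$L^2\le C\log^2(2m)\,\max_i\sup_{|d|=1}\E(T_id)^2$.

\begin{theorem}\label{th:local}
Let $(T,h)$ be $s$-concave, and let $v:\R^m\to\R$ be any convex function. The set
\[
\Omega\triangleq\{x\mid\IP(Z(x)<V(x))>0\}
\]
is open and contains every $x$ at which $Z(x)$ has no atom at $V(x)$. Near each point of $\Omega$, the
function $V+\rho|\cdot|^2$ is convex for some $\rho$. In particular, $V$ is dc on every open convex
subset of $\Omega$.
\end{theorem}

\begin{proof}
If $x\notin\Omega$, then $\IP(Z(x)=V(x))\ge\alpha$. Now let $x_0\in\Omega$; in this proof constants may
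depend on $x_0$ and on the data. There are $r,\beta>0$ with $\IP(Z(x_0)<V(x_0)-r)>\beta$. By Fatou's
lemma and the continuity of $V$, this persists near $x_0$. Hence $\Omega$ is open. Since the
$(1+\alpha)/2$-quantile is also continuous, (\ref{eq:scale}) holds near $x_0$.

Let $\tilde v$ be the signed distance to the epigraph of $v$, so that
$F_x(t)=\IP(\tilde v(Tx+h,t)\le0)$. At $(x_0,V(x_0))$ the variable $\tilde v(Tx+h,t)$ is negative with
positive probability. By the same use of Fatou's lemma, Corollary~\ref{co:chance} applies in the
variables $(x,t)$ on a ball about this point. Thus $F_x(t)$ is there a concave function plus a
quadratic, and in particular it is locally Lipschitz.

For $x$ near $x_0$ and small $d$, we obtain $F_x(V(x+d))\ge\alpha-C|d|$. So $V$ is Lipschitz near $x_0$
by Lemma~\ref{lm:invert}. Writing $V(x\pm d)=t\pm e$, we then have
$F_x(t)\ge\alpha-C(|d|^2+e^2)\ge\alpha-C|d|^2$. Lemma~\ref{lm:invert} gives $V(x)\le t+C|d|^2$, which
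proves the local claim. A locally dc function on an open convex set is dc \cite{Hartman}.
\end{proof}

\noindent{\bf Remark.} If $V=g_1-g_2$ with $g_1,g_2$ convex, then $[Z-V]_+=\max(Z+g_2,g_1)-g_1$. For
integrable losses, the VaR-based deviations $\E[Z-V]_+$ and $\E|Z-V|$ of \cite{NPR} are therefore dc
on the same sets as $V$.

\subsection{Portfolio losses}

For linear losses the scale parameters drop out and the decomposition is global.

\begin{corollary}\label{co:portfolio}
For each $\alpha\in(0,1)$ there is a number $c_\alpha$ with the following property. Let $\omega$ be any
log-concave vector in any dimension, and let $\sigma(x)$ be the standard deviation of $x^\top\omega$.
Then
\[
x\mapsto\VaR_\alpha(x^\top\omega)+c_\alpha\,\sigma(x)
\]
is convex. For $\alpha\ge1/2$ one can take $c_\alpha=C\log^2(2/(1-\alpha))$ with $C$ absolute.
\end{corollary}

\begin{proof}
The mean of $\omega$ contributes a linear function. After removing it, factoring out the directions of
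zero variance, and changing variables linearly, we may assume that $\omega$ is isotropic. By adding
independent coordinates we may assume $n\ge2$. Then $L=1$ and $\sigma(x)=|x|$.

For $1/2<|x|<2$, (F2) and Chebyshev's inequality give (\ref{eq:scale}) with
\[
\beta=\min\{\alpha/2,1/4\},\qquad r=\beta/2,\qquad R=2\alpha^{-1/2}+3(1-\alpha)^{-1/2}.
\]
So $V+\rho|\cdot|^2$ is locally convex on this shell, with $\rho$ given by (\ref{eq:logmod}). On any
plane through the origin, positive homogeneity gives $V(x)=|x|\,k(\theta)$ in polar coordinates. The
tangential second derivative of $V$ is $(k''+k)/|x|$, so $k''+k\ge-2\rho$ in the sense of
distributions. Hence $k+2\rho$ is a support function, and $V+2\rho|\cdot|$ is convex on the plane. Any
two points lie in such a plane, so we may take $c_\alpha=2\rho$.
\end{proof}

Since $\VaR_\alpha(x^\top\omega)=-\VaR_{1-\alpha}(-x^\top\omega)$, the function
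$c_{1-\alpha}\sigma-V$ is convex too. Thus portfolio VaR has a locally Lipschitz gradient wherever
$\sigma>0$, even when the log-concave density is discontinuous.

\section{Stability of Pr\'ekopa's Theorem}\label{sec:prekopa}

The quadratics of Section~\ref{sec:dc} do not vanish when $T$ is deterministic. We now obtain ones
that do, for $s=0$. This requires localizing while preserving a logarithmic derivative as well as the
depth condition, so segments no longer suffice. We begin with a smoothed constraint.

\begin{lemma}\label{lm:smooth}
Let $v$ be smooth, convex, and $1$-Lipschitz. Let $g:\R\to\R$ be smooth, convex, and zero on
$(-\infty,0]$. Assume that both have bounded first and second derivatives, and put $\Theta=g\circ v$.
Let $(X,Y)$ be log-concave with compact support, and suppose $\IP(v(X)\le-r)\ge\beta$ with $r>0$. Define
\[
q(\tau)=\E\,e^{-\Theta(X+\tau Y)},\qquad N^2=\E\|Y\|^2,\qquad N_0^2=\E\|Y-\E Y\|^2 .
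\]
Then $(\log q)''(0)\le CNN_0/r^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: supports of dimension $k\le3$.}
For $k=0$ the function $\log q$ is concave. Otherwise $X$ and $Y$ are affine functions, with linear
parts $X'$ and $Y'$, of an isotropic log-concave vector $\xi\in\R^k$. Replace $\xi$ by
$\sqrt{1-\epsilon^2}\,\xi+\epsilon\gamma$, with $\gamma$ an independent standard Gaussian vector. As
$\epsilon\to0$, the numbers $N$, $N_0$, and $(\log q)''(0)$ converge to their original values. We may
therefore assume that $\xi$ has density $e^{-W}$, where $W$ is smooth and convex with bounded Hessian,
and that $\IP(v(X)\le-r/2)\ge\beta/2$. By isotropy $Y'a=\E[(a^\top\xi)(Y-\E Y)]$ for $a\in\R^k$. Since
$N_0\le2N$, this gives
\begin{equation}\label{eq:Yprime}
\|Y'a\|\le N_0|a|,\qquad\|Y(\xi)\|\le2N(1+|\xi|).
\end{equation}

Let $\Psi=W+\Theta(X)$, and let $\nu$ be the probability measure with density $e^{-\Psi}/q(0)$. Write
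$\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The measure $\nu$ is log-concave, and its density is at
most $(2/\beta)e^{-W}$. By (F1) and (F3),
\begin{equation}\label{eq:poincare}
\E_\nu(1+|\xi|)^4\le C,\qquad\|u-\E_\nu u\|_\nu\le C\|\nabla u\|_\nu .
\end{equation}

We next bound the weight $\chi=g'(v(X))\ge0$ independently of $g$. The set $\{v(X)\le-r/2\}$ has mass
at least $\beta/4$ inside a centered ball of radius $C$. It therefore contains a point $\xi_0$ with
$|\xi_0|\le C$ and $W(\xi_0)\le C$. Also $W\ge-C$ by (F2). Using the convexity of $W$ and $v(X)$, and
the fact that $\chi$ vanishes where $v(X)\le0$, we get
\[
\nabla\Psi(\xi)^\top(\xi-\xi_0)\ge-C+\tfrac r2\,\chi(\xi).
\]
For a Lipschitz function $\zeta\ge0$, integration by parts gives
$\E_\nu[\zeta\,\nabla\Psi^\top(\xi-\xi_0)]=\E_\nu[k\zeta+\nabla\zeta^\top(\xi-\xi_0)]$. Hence
\begin{equation}\label{eq:trace}
\E_\nu[\chi\zeta]\le\frac Cr\,\E_\nu\bigl[\,\zeta+(1+|\xi|)\,|\nabla\zeta|\,\bigr].
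\end{equation}

Put $f=\nabla\Theta(X)^\top Y$ and $A=\nabla^2\Theta(X)\succeq0$. Differentiation gives
\[
(\log q)''(0)=\operatorname{Var}_\nu f-\E_\nu[Y^\top AY].
\]
Let $\mathcal Lu=\Delta u-\nabla\Psi^\top\nabla u$. The functions $\mathcal Lu$, for smooth compactly
supported $u$, are dense among the mean-zero functions in $L^2(\nu)$ \cite{CFM}. Given $\delta>0$,
choose such a $u$ with $\|f-\E_\nu f+\mathcal Lu\|_\nu\le\delta$. Expanding the square and integrating
by parts, we find
\[
\operatorname{Var}_\nu f\le\delta^2+2\,\E_\nu[\nabla f^\top\nabla u]-\|\mathcal Lu\|_\nu^2 .
\]
Write $z=X'\nabla u$. Then $\nabla f^\top\nabla u=z^\top AY+\nabla\Theta(X)^\top Y'\nabla u$, and
Bochner's identity gives
\[
\|\mathcal Lu\|_\nu^2=\|\nabla^2u\|_\nu^2+\E_\nu[\nabla u^\top\nabla^2\Psi\,\nabla u]
\ge\|\nabla^2u\|_\nu^2+\E_\nu[z^\top Az].
\]
The terms containing $A$ add up to $-(z-Y)^\top A(z-Y)\le0$. By (\ref{eq:Yprime}), followed by
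(\ref{eq:trace}) with $\zeta=|\nabla u|$ and (\ref{eq:poincare}), we obtain
\begin{align}
(\log q)''(0)&\le\delta^2+2N_0\,\E_\nu[\chi|\nabla u|]-\|\nabla^2u\|_\nu^2\notag\\
&\le\delta^2+\frac{CN_0}{r}\bigl(\|\nabla u\|_\nu+\|\nabla^2u\|_\nu\bigr)-\|\nabla^2u\|_\nu^2
\ \le\ \delta^2+\frac{CN_0}{r}\|\nabla u\|_\nu+\frac{CN_0^2}{r^2}.\label{eq:bochner}
\end{align}

It remains to bound $\|\nabla u\|_\nu$. Let $\bar u=u-\E_\nu u$. Since $|f|\le2N\chi\,(1+|\xi|)$,
inequality (\ref{eq:trace}) with $\zeta=(1+|\xi|)|\bar u|$, together with (\ref{eq:poincare}), gives
\[
\|\nabla u\|_\nu^2=-\E_\nu[\bar u\,\mathcal Lu]\le\E_\nu|f\bar u|+\delta\|\bar u\|_\nu
\le C\,(N/r+\delta)\,\|\nabla u\|_\nu .
\]
Insert the resulting bound in (\ref{eq:bochner}) and let $\delta\to0$. As $N_0\le2N$, the lemma
follows for $k\le3$.

\smallskip\noindent\emph{Step 2: arbitrary dimension.}
Fix $\kappa=q'(0)/q(0)$ and $\bar y=\E Y$. For a log-concave law $\mu$ carried by the support of
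$(X,Y)$, define $q_\mu$ as $q$ was defined. The numbers $q_\mu(0)$, $q_\mu'(0)$, and $q_\mu''(0)$ are
integrals of continuous functions with respect to $\mu$. Impose the three constraints
\[
\mu(v(X)\le-r)\ge\beta,\qquad q_\mu'(0)-\kappa q_\mu(0)\ge0,\qquad\kappa q_\mu(0)-q_\mu'(0)\ge0 .
\]
Under them, $q_\mu''(0)-\kappa^2q_\mu(0)=q_\mu(0)\,(\log q_\mu)''(0)$. We have $q_\mu(0)\le1$ and
$\E_\mu\|Y-\E_\mu Y\|^2\le4\,\E_\mu\|Y-\bar y\|^2$. So if the support of $\mu$ has dimension at most
three, Step~1 gives, for every $\theta>0$,
\[
q_\mu''(0)-\kappa^2q_\mu(0)\le
\frac{C}{r^2}\,\E_\mu\bigl[\,\theta\|Y\|^2+\theta^{-1}\|Y-\bar y\|^2\,\bigr].
\]
Both sides are linear in $\mu$. By Lemma~\ref{lm:loc} the inequality holds for every $\mu$ satisfying
the constraints, including the law of $(X,Y)$. Take the infimum over $\theta$ and use $q(0)\ge\beta$.
\end{proof}

\begin{proposition}\label{pr:stable}
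Let $(X,Y)$ be log-concave, let $v$ be convex and $1$-Lipschitz, and define $N,N_0$ as in
Lemma~\ref{lm:smooth}. Suppose that $r>0$ and $\IP(v(X+\tau Y)\le-r)\ge\beta$ for all $\tau\in[-1,1]$.
Then
\[
\IP(v(X)\le0)\ \ge\ e^{-CNN_0/r^2}\,\sqrt{\IP(v(X+Y)\le0)\ \IP(v(X-Y)\le0)} .
\]
\end{proposition}

\begin{proof}
By conditioning on large balls, we may assume compact support, with $\beta/2$ in place of $\beta$.
Mollifying $v$ and subtracting a constant gives smooth convex $1$-Lipschitz functions $v_j$ with
bounded second derivatives and $v-1/j\le v_j\le v$. Fix $g$ as in Lemma~\ref{lm:smooth}, positive on
$(0,\infty)$, and let $q_j(\tau)=\E\exp(-j\,g(v_j(X+\tau Y)))$. The lemma applies to $(X+\tau Y,Y)$ for
each $\tau\in[-1,1]$, so $(\log q_j)''\le CNN_0/r^2$ on this interval. The asserted inequality
therefore holds for $q_j(0)$ and $q_j(\pm1)$. Finally, $q_j(\tau)\to\IP(v(X+\tau Y)\le0)$ by dominated
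convergence.
\end{proof}

\begin{theorem}\label{th:prekopa}
Let $(T,h)$ be log-concave, let $v$ be convex and $1$-Lipschitz, and let $U$ be open and convex.
\begin{description}
\item[\rm(a)] If $r>0$ and $F_x(-r)\ge\beta$ on $U$, then $\log p(x)-CLL_0r^{-2}|x|^2$ is concave on
$U$.
\item[\rm(b)] If (\ref{eq:scale}) holds on $U$ and $\Lambda$ satisfies (\ref{eq:Lambda}), then
\[
V(x)+\frac{C\Lambda}{r}\,\min\left\{\Lambda,\frac{L_0}{\eta}\right\}|x|^2
\]
is convex on $U$.
\end{description}
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{pr:stable} with $X=Tx+h$ and $Y=Td$. This gives midpoint concavity of
a locally bounded function.

For (b), Theorem~\ref{th:var} covers the first term in the minimum. For the second, take $d$ small,
write $V(x\pm d)=t\pm e$, and use $X=(Tx+h,t)$, $Y=(Td,e)$, and the function $(y,\tau)\mapsto v(y)-\tau$
as in the proof of that theorem. By continuity of $V$, the depth hypothesis of
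Proposition~\ref{pr:stable} holds with $r/2$. We have $L\le\sqrt2\Lambda$ by (\ref{eq:Lambda}), and
$|e|\le C\Lambda|d|$ by Theorem~\ref{th:var}. Thus $N\le C\Lambda|d|$. Since $e$ is deterministic,
$N_0\le L_0|d|$. Hence $F_x(t)\ge\alpha-C\Lambda L_0|d|^2/r^2$, and Lemma~\ref{lm:invert} gives
$V(x)\le t+C\Lambda L_0|d|^2/(\eta r)$.
\end{proof}

\section{Sharpness of the Results}\label{sec:limits}

We first show that the dc property of VaR does not extend from finitely many scenarios to all
continuous laws.

\begin{proposition}\label{pr:universal}
For every $\alpha\in(0,1)$ and every Lipschitz function $f:[0,1]\to\R$, there is a random vector
$(\omega_0,\omega_1)$ with a bounded, compactly supported density such that
$\VaR_\alpha(\omega_0+x\omega_1)=f(x)$ for all $x\in[0,1]$.
\end{proposition}

\begin{proof}
By scaling, assume that $f$ is $\frac12$-Lipschitz. Let $\xi$ be uniform on $[0,1]$, and let $S$ be
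independent of $\xi$ and uniform on $[-2,-1]\cup[1,2]$. Put $(\omega_0,\omega_1)=(f(\xi)-S\xi,\,S)$.
This vector has a bounded density because $\xi\mapsto f(\xi)-S\xi$ has a $2$-Lipschitz inverse. Now
\[
\omega_0+x\omega_1-f(x)=S(x-\xi)+f(\xi)-f(x)
\]
has the sign of $S(x-\xi)$, and its absolute value is at most $\frac52|x-\xi|$. It is therefore
negative with probability $1/2$ and has mass arbitrarily close to zero on both sides. This proves the
claim for $\alpha=1/2$. For other $\alpha$, give this law the weight $2\min\{\alpha,1-\alpha\}$. Spread
the remaining mass uniformly over a distant square on which $\omega_0+x\omega_1$ stays below $f$ if
$\alpha>1/2$, and above $f$ if $\alpha<1/2$.
\end{proof}

Taking for $f$ a primitive of a continuous nowhere differentiable function gives a VaR that is dc on
no interval. The decompositions of \cite{Wozabal,NPR} therefore cannot be carried to general laws by
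letting the number of scenarios grow.

\medskip\noindent{\bf Remarks.} First, the restriction to $\Omega$ in Theorem~\ref{th:local} cannot be
dropped, even for Gaussian data. Let $Z(x)=\max\{0,\gamma_1,x\gamma_2\}$ with $\gamma_1,\gamma_2$
independent and standard normal, and let $\alpha=1/2$. Then $V(0)=0$ and $0\notin\Omega$. For $x>0$ we
have $\Phi(V(x))\,\Phi(V(x)/x)\ge1/2$, where $\Phi$ is the normal distribution function. Since
$V(x)\to0$ as $x\downarrow0$, this forces $V(x)/x\to\infty$. So $V$ is not dc near $0$.

Second, the coefficients have the right order. Let $\alpha\ge1/2$, $0<b\le a$, and $r>0$. With $\xi$
uniform on $[-1,1]$, put
\[
Z(x)=\max\bigl\{(r+bx)(\xi-\alpha)+ax,\ \ (r-bx)(-\xi-\alpha)-ax\bigr\}.
\]
For $(x,t)$ near the origin, solving the two inequalities for $\xi$ gives
\[
F_x(t)=\alpha+\frac{rt+abx^2}{r^2-b^2x^2},\qquad\mbox{so that}\qquad
V(x)=-\frac{ab}{r}\,x^2,\qquad(\log p)''(0)=\frac{2ab}{\alpha r^2}.
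\]
In the maximum norm, $\|T\|\le3a$ and $L_0=b/\sqrt3$. Near $x=0$, the hypotheses of
Theorems~\ref{th:var} and~\ref{th:prekopa} hold with $\beta=1/4$, depth $r/8$, $R=r$, and
$\Lambda=3a$. Hence the coefficient $LL_0/r^2$ in Theorem~\ref{th:prekopa}(a) is optimal up to a
constant. Taking $b=a$ shows the same for $\Lambda^2/r$ in Theorem~\ref{th:var}, uniformly in
$\alpha\ge1/2$. For fixed $\alpha$, the order $\Lambda L_0/r$ in Theorem~\ref{th:prekopa}(b) is also
attained. We do not claim that the factor $1/\eta$ in that bound, or the power of the logarithm in
(\ref{eq:logmod}), is optimal.

Third, our proofs use convexity of the loss in the random data. They do not cover the recourse
functions of \cite{NPR} that have random second-stage costs or an indefinite matrix $Q$. We leave open
whether the VaR of those functions is dc under log-concave laws.

\end{document}
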